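# On Exponential Families of Finitely Correlated Quantum Sources and Exponential Families of Markov Kernels

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Takeuchi & Nagaoka [20] proved that a model of Markov sources is exponential in an asymptotic sense exactly when it is an exponential family (e-family) of Markov kernels in the sense of Nagaoka [16]. The theory rests on a closure property. By the Perron-Frobenius theorem, every nearest-neighbor interaction can be normalized to a kernel, so exponential tilting never leads out of the sources with finite memory. It is natural to want the same theory for quantum sources.

The asymptotic notion carries over at once. For generators of finite range, it describes the Gibbs states of a quantum spin chain. The sources emitted by quantum Markov kernels with finite memory are finitely correlated states [11], that is, exact matrix product operators. The question is therefore which Gibbs states are finitely correlated.

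Commuting interactions give finitely correlated states, and they correspond to quantum Markov chains [7, 13]. For general interactions, matrix product approximations are known, with a bond dimension that grows with the accuracy [12, 15]. Bakshi, Choi & Pilatowsky-Cameo [4] recently showed that every one-dimensional Gibbs state of finite range is an exact mixture of matrix product states of bounded bond dimension. Chen, Kato & Brandão [8] asked, in the opposite direction, when a matrix product density operator has a local parent Hamiltonian, and studied the approximate version. To our knowledge, it has not been known whether an essentially noncommuting interaction can have exactly finite memory.

We prove the following for translation-invariant interactions of finite range on a chain.

- If the Gibbs state is finitely correlated at uncountably many temperatures, then the interaction can be regrouped into commuting local terms. The Gibbs states then form a classical e-family of Markov kernels, written in a fixed local basis.
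- If the interaction and the temperature are given by algebraic numbers, one temperature is enough. For such data, a Gibbs state is finitely correlated iff it is a quantum Markov chain.
- No algorithm decides whether the Gibbs state of a given integer interaction is finitely correlated.

We also treat families with several parameters, provided that the base term vanishes or the generators are algebraic. The case of a single temperature with transcendental data remains open in general.

The main step needs no arithmetic assumption: a finitely correlated Gibbs state forces an exact matrix product formula on finite rings (Theorem 3). As in [20], an asymptotic identity is made exact by repeating a loop.

## 2 Quantum Sources with Finite Memory

Each site of $\mathbb Z$ carries the matrix algebra $M_d$. For $I\subset\mathbb Z$, let $\mathcal A_I$ be the algebra of operators with finite support contained in $I$. We write $\mathcal A=\mathcal A_{\mathbb Z}$ and denote the normalized trace by $\tau$. A *source* is a shift-invariant state $\omega$ on the norm closure of $\mathcal A$.

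The *rank* of $\omega$ is the rank of the bilinear form
$$(a,b)\mapsto\omega(ab),\qquad a\in\mathcal A_{\le0},\ b\in\mathcal A_{\ge1}. \tag{1}$$
A source of finite rank is called *finitely correlated* [11]. A quantum Markov kernel with memory $M_k$ is a unital completely positive map $M_d\otimes M_k\to M_k$, and its stationary output has rank at most $k^2$. We shall use only the finiteness of the rank.

A source is a *quantum Markov chain of order $r$* if, for any consecutive finite intervals $I_1,I_2,I_3$ with $|I_2|=r$, the conditional mutual information of $I_1$ and $I_3$ given $I_2$ vanishes. By [13], this holds iff the Hilbert space of $I_2$ can be written as $\bigoplus_s\mathcal L_s\otimes\mathcal R_s$ so that the density matrix of the three intervals has the form
$$\bigoplus_s p_s\,\rho_{I_1\mathcal L_s}\otimes\rho_{\mathcal R_sI_3}. \tag{2}$$
Hence such a source has rank at most $d^{2r}$.

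Classical Markov chains are embedded as follows. Group the sites into cells of $r$ sites. Fix a decomposition
$$(\mathbb C^d)^{\otimes r}=\bigoplus_s\mathcal L_s\otimes\mathcal R_s \tag{3}$$
and an orthonormal basis of each $\mathcal R_s\otimes\mathcal L_t$, whose elements are said to have type $(s,t)$. Let $\mathcal X$ be the disjoint union of these bases. Let $\mathcal E\subset\mathcal X^2$ consist of the pairs whose types have the form $(s,t),(t,u)$. The graph $(\mathcal X,\mathcal E)$ is strongly connected and aperiodic.

A path $(x_j)$ in this graph defines a pure state, with the vector $x_j$ placed between cells $j$ and $j+1$. On a ring of cells, the closed paths give an orthonormal basis. For a Markov kernel $w$ on $(\mathcal X,\mathcal E)$, let $\iota(w)$ be the average of these states over the stationary chain of $w$. The path is recovered by commuting local measurements, so $\iota$ loses no statistical information. Conditioning on $x_j$ gives (2), with $I_2$ the union of cells $j$ and $j+1$. Thus any source of the form $\iota(w)$ is a quantum Markov chain of order $2r$.

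Recall that an e-family of Markov kernels [16] has the form
$$w_\theta(y|x)=\exp\big(C(xy)+\theta\cdot F(xy)+K_\theta(y)-K_\theta(x)-\psi(\theta)\big),\qquad xy\in\mathcal E. \tag{4}$$

## 3 Asymptotic Exponential Family of Quantum Sources

An *interaction* is a Hermitian $h\in M_d\otimes M_d$, and $h_i$ is its copy on the sites $i,i+1$. Any finite range reduces to this case by grouping sites, which affects neither the rank nor the algebraicity of the entries.

Let $C,F_1,\dots,F_m$ be interactions and put $h_\theta=C+\theta\cdot F$. We call $\{\omega_\theta:\theta\in\mathbb R^m\}$ an *asymptotic e-family* with these generators if the density matrices on $n$ sites satisfy
$$\log\rho^n_\theta=\sum_{i=1}^{n-1}(h_\theta)_i-n\psi(\theta)+U^n_\theta,\qquad \|U_\theta^n\|=o(n)\ \text{ for each }\theta. \tag{5}$$
Unlike [20], we assume that the statistics are sums of local terms. We assume nothing about derivatives of the remainder.

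For $N\ge3$, let $H_N=\sum_{i=1}^Nh_i$ on a ring of $N$ sites. We use two standard facts ([1, 2] and Section 6.2 of [5]).

- The states $e^{H_N}/\operatorname{tr}e^{H_N}$ converge locally to a mixing source $\omega_h$, the *Gibbs state* of $h$.
- It is the only source whose entropy rate $s(\omega)$ satisfies $s(\omega)+\omega(h_1)=\lim_N N^{-1}\log\operatorname{tr}e^{H_N}$.

In (5), normalization shows that $\psi(\theta)$ is this limit for $h_\theta$. Taking the expectation of (5) then gives $\omega_\theta=\omega_{h_\theta}$. The family $\{\omega_{\beta h}:\beta\in\mathbb R\}$ is the case $m=1$, $C=0$, and $\beta$ is the inverse temperature for the Hamiltonian $-\sum_i h_i$.

### Dynamics of an Interaction

Put $\delta(a)=\sum_i[h_i,a]$ and $\sigma_z(a)=\sum_kz^k\delta^k(a)/k!$, on $\mathbb Z$ or on a ring. On a ring, $\sigma_z(a)=e^{zH_N}ae^{-zH_N}$. The following estimate is due to Araki [1]. We include a proof that covers rings.

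**Lemma 1** Let $a$ be supported on an interval of $l$ sites. For every $\varepsilon>0$ there is a $\kappa$, depending only on $h,l,\varepsilon$, such that $\|\delta^k(a)\|\le\kappa\,\varepsilon^kk!\,\|a\|$ for all $k$, on $\mathbb Z$ and on every ring.

*Proof:* Expand $\delta^k(a)$ into nested commutators, each of norm at most $(2\|h\|)^k\|a\|$. A term vanishes unless each new bond meets the interval covered so far. Suppose that $j$ of the $k$ steps enlarge this interval. Each of them has at most $2$ choices, and each other step has at most $l+j$. For $L>0$ we have $y^p\le p!\,e^{Ly}L^{-p}$, so the number of terms is at most
$$\sum_j\binom kj2^j(l+j)^{k-j}\le k!\,L^{-k}e^{Ll}\exp(2Le^L).$$
Take $L>2\|h\|/\varepsilon$. ∎

Call a sequence $\epsilon_n$ *negligible* if $|\epsilon_n|^{1/n}\to0$. This property survives multiplication by exponentials in $n$. Let $\sigma_z^{[n]}(a)$ be the Taylor polynomial of $\sigma_z(a)$ of degree $n$. It is supported within distance $n$ of the support of $a$. By Lemma 1, for fixed $z$ and $l$,
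$$\|\sigma_z(a)-\sigma_z^{[n]}(a)\|\ \text{ is negligible in }n, \tag{6}$$
uniformly over $\|a\|\le1$ and over $\mathbb Z$ and all rings. On rings, cyclicity of the trace gives the KMS identity, and (6) carries it to the limit:
$$\omega_h(ba)=\omega_h(\sigma_{-1}(a)\,b),\qquad a,b\in\mathcal A. \tag{7}$$

We say that $h$ is *confined*, with range $r\ge1$, if $\sigma_z(\mathcal A_{[i,j]})\subset\mathcal A_{[i-r,j+r]}$ for all $i\le j$ and all $z\in\mathbb C$.

We say that $h$ is *commutative* if, for some cell length $r$, there is a Hermitian operator $g$ on two neighboring cells such that its translates $g_j$ by whole cells commute with one another and $H_N=\sum_jg_j$ for all large multiples $N$ of $r$. The terms $h_i$ themselves need not commute.

## 4 Equivalency of Finite Memory and Commutativity

The first theorem concerns one interaction.

**Theorem 1** For an interaction $h$, the following are equivalent.

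(a) $\omega_{\beta h}$ is finitely correlated for uncountably many real $\beta$.

(b) For some $D$, the rank of $\omega_{\beta h}$ is at most $D$ for infinitely many real $\beta$.

(c) $h$ is confined.

(d) $h$ is commutative.

(e) There are an embedding $\iota$ as in Section 2 and an e-family of Markov kernels $\{w_\beta\}$ such that $\omega_{\beta h}=\iota(w_\beta)$ for all real $\beta$.

(f) Every $\omega_{\beta h}$ is a quantum Markov chain.

If the entries of $h$ are algebraic numbers, these are also equivalent to

(g) $\omega_h$ is finitely correlated.

The second concerns families with several parameters.

**Theorem 2** Let $\{\omega_\theta\}$ be an asymptotic e-family as in (5). Assume that $C=0$, or that $C,F_1,\dots,F_m$ all have algebraic entries. Then $\omega_\theta$ is finitely correlated on a set of $\theta$ of positive Lebesgue measure iff every $h_\theta$ is commutative. In that case all the $\omega_\theta$ are quantum Markov chains of a common order.

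Both rest on the following result, which holds for every interaction at a single temperature.

**Theorem 3** Suppose that $\omega_h$ has finite rank $D$. Then there is a linear map $M:M_d\to M_D$ such that, for all $c_1,\dots,c_N\in M_d$,
$$\frac{\operatorname{tr}\big(e^{H_N}\,c_1\otimes\cdots\otimes c_N\big)}{\operatorname{tr}e^{H_N}}=\frac{\operatorname{Tr}M(c_1)\cdots M(c_N)}{\operatorname{Tr}M(1)^N} \tag{8}$$
whenever $N\ge3$ and $\operatorname{Tr}M(1)^N\ne0$. This trace is nonzero for all large $N$, and for at least one of any $D$ consecutive positive integers.

We begin with two lemmas for Theorem 3. The first is a continuous-time form of the quantum transfer matrix [19].

**Lemma 2** For every interaction $h$, there is a linear map $T$ from $M_d$ to the Hilbert-Schmidt operators on some Hilbert space such that, for all $N\ge3$,
$$\operatorname{tr}\big(e^{H_N}\,c_1\otimes\cdots\otimes c_N\big)=\operatorname{Tr}T(c_1)\cdots T(c_N).$$

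*Proof:* Write $h=\sum_{p=1}^qL_p\otimes R_p$, with all factors of norm at most $\kappa$. Let $\Xi$ be the set of finite lists $\xi=((t_1,p_1),\dots,(t_k,p_k))$ with $0<t_1<\dots<t_k<1$, including the empty list. Give $\Xi$ Lebesgue measure in the times and counting measure in the labels. Then $\int y^{|\xi|}d\xi=e^{qy}$.

For lists $\xi,\xi'$, take the factors $R_p$ for $(t,p)\in\xi$ and $L_p$ for $(t,p)\in\xi'$. Let $W(\xi,\xi')$ be their product in order of time. Now expand
$$e^{H_N}=\sum_k\int_{0<t_1<\dots<t_k<1}H_N^k\,dt$$
and collect in $\xi_i$ the times and labels that belong to the bond $(i,i+1)$. This gives the absolutely convergent integral
$$e^{H_N}=\int_{\Xi^N}\bigotimes_{i=1}^NW(\xi_{i-1},\xi_i)\,d\xi_1\cdots d\xi_N,\qquad\xi_0=\xi_N.$$

Let $T(c)$ be the operator on $L^2(\Xi)$ with kernel $\operatorname{tr}(cW(\xi,\xi'))$. The kernel is bounded by $d\|c\|\kappa^{|\xi|+|\xi'|}$, so it is square integrable. The trace of a product of two or more Hilbert-Schmidt operators is the cyclic integral of their kernels, which gives the claim. ∎

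**Lemma 3** Let $P,Q$ be trace class operators. If $u_k=\operatorname{Tr}P^k-\operatorname{Tr}Q^k$ is negligible, then $u_k=0$ for all $k\ge1$.

*Proof:* Let $\mu_j$ and $\nu_j$ be the nonzero eigenvalues of $P$ and $Q$, with algebraic multiplicities. They are absolutely summable. By Lidskii's theorem [18], for small $z$,
$$\sum_{k\ge1}u_kz^k=\sum_j\frac{z\mu_j}{1-z\mu_j}-\sum_j\frac{z\nu_j}{1-z\nu_j}.$$
The left side is entire, and the right side is meromorphic on $\mathbb C$. All the poles must therefore cancel, so the two lists of eigenvalues coincide. ∎

*Proof of Theorem 3:* Write $\omega=\omega_h$ and $G_N=e^{H_N}$.

*Step 1: a candidate on the ring.* Let $V$ be the quotient of $\mathcal A_{\ge1}$ by the null space of the form (1), so that $\dim V=D$. As in [11], put $M(c)[b]=[c\otimes b]$, where $b$ is moved one site to the right. This is well defined by shift invariance.

Choose $a_1,\dots,a_D\in\mathcal A_{\le0}$ and $b_1,\dots,b_D\in\mathcal A_{\ge1}$ with $\omega(a_ib_j)=\delta_{ij}$. Put
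$$e_N=\sum_ia_i\otimes1^{\otimes N}\otimes b_i.$$
This operator commutes with $\mathcal A_{[1,N]}$, and its norm is bounded in $N$. Define $O_N\in\mathcal A_{[1,N]}$ by $\operatorname{tr}(O_Nc)=\omega(c\,e_N)$ for all $c\in\mathcal A_{[1,N]}$. Then $\|O_N\|$ is bounded, and
$$\operatorname{tr}(O_N\,c_1\otimes\cdots\otimes c_N)=\operatorname{Tr}M(c_1)\cdots M(c_N). \tag{9}$$
In particular, $O_N$ is invariant under rotations of the ring.

Since $\omega$ is mixing, $\operatorname{Tr}M(1)^N=\omega(e_N)$ tends to $\sum_i\omega(a_i)\omega(b_i)=\omega(1)=1$. Moreover, $\operatorname{Tr}M(1)^N$ is a nontrivial combination of the powers of at most $D$ distinct nonzero eigenvalues. By the Vandermonde determinant, it cannot vanish at $D$ consecutive positive integers.

It remains to show that
$$\Delta_N=(\operatorname{tr}G_N)\,O_N-(\operatorname{tr}O_N)\,G_N$$
is zero.

*Step 2: $\Delta_N$ is negligible.* Let $N\ge6$, and let $a$ be supported on the site $\lceil N/2\rceil$, with $\|a\|\le1$. Put $a'=\sigma_{-1}^{[n]}(a)$ with $n=\lfloor N/3\rfloor$. This operator lies in $\mathcal A_{[1,N]}$ and is the same on the ring as on $\mathbb Z$. For $c\in\mathcal A_{[1,N]}$ with $\|c\|\le1$, (7) gives
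$$\operatorname{tr}(aO_Nc)=\omega(c\,e_N\,a)=\omega(\sigma_{-1}(a)\,c\,e_N).$$
By (6), the right side differs negligibly from $\omega(a'c\,e_N)=\operatorname{tr}(O_Na'c)$, uniformly in $a$ and $c$. Hence $\|aO_N-O_Na'\|$ is negligible. By (6) on the ring, so is $\|G_N^{-1}aG_N-a'\|$.

Let $Y_N=O_NG_N^{-1}$. We have
$$[a,Y_N]=\big(aO_N-O_NG_N^{-1}aG_N\big)G_N^{-1},\qquad\|G_N^{\pm1}\|\le e^{N\|h\|}.$$
Thus $\|[a,Y_N]\|\le\epsilon_N$ for a negligible sequence $\epsilon_N$. By rotation invariance, the same bound holds at every site.

Averaging $Y_N$ over conjugation by the unitaries of one site moves it by at most $\epsilon_N$. These averages are contractions, and their composition over all sites sends $Y_N$ to $\tau(Y_N)1$. Hence $\|Y_N-\tau(Y_N)1\|\le N\epsilon_N$. It follows that $O_N=\tau(Y_N)G_N+B_N$ with $\|B_N\|$ negligible. Then $\Delta_N=(\operatorname{tr}G_N)B_N-(\operatorname{tr}B_N)G_N$ has negligible norm.

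*Step 3: repeating a loop.* Fix $N\ge3$ and $c=c_1\otimes\cdots\otimes c_N$. Define the trace class operators
$$P=T(1)^N\otimes\big(M(c_1)\cdots M(c_N)\big),\qquad Q=\big(T(c_1)\cdots T(c_N)\big)\otimes M(1)^N.$$
By (9) and Lemma 2, on the ring of $Nk$ sites,
$$\operatorname{tr}(\Delta_{Nk}\,c^{\otimes k})=\operatorname{Tr}P^k-\operatorname{Tr}Q^k.$$
The left side is negligible in $k$ by Step 2. By Lemma 3 it vanishes at $k=1$. Since the products $c$ span $\mathcal A_{[1,N]}$, we have $\Delta_N=0$. ∎

Next we pass to complex $\beta$. The *Schmidt rank* of an operator $G$ across an arc of the ring is the rank of the form $(u,v)\mapsto\operatorname{tr}(Guv)$, with $u$ on the arc and $v$ on its complement. It is the least number of product operators with sum $G$. When (8) holds, $e^{H_N}$ has Schmidt rank at most $D^2$ across every arc.

Call $N$ *$D$-good* for $h$ if $e^{zH_N}$ has Schmidt rank at most $D^2$ across every arc, for every $z\in\mathbb C$.

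**Lemma 4** Fix $N$, and let $Z$ be the set of real $\beta$ for which $e^{\beta H_N}$ has Schmidt rank at most $D^2$ across every arc. Then $N$ is $D$-good if $Z$ is infinite, or if $1\in Z$ and $h$ has algebraic entries.

*Proof:* Fix an arc, and write the form of $e^{zH_N}$ in the bases of matrix units. By the spectral decomposition of $H_N$, each minor of order $D^2+1$ is a finite sum
$$p(z)=\sum_j\alpha_je^{\lambda_jz}$$
with distinct real $\lambda_j$. If $p$ is not identically zero, it has finitely many real zeros, because it is analytic and one term dominates as $z\to\pm\infty$. This settles the first case.

In the second case, the eigenvalues of $H_N$ and the entries of its spectral projections are algebraic. Hence so are all $\alpha_j$ and $\lambda_j$. By the Lindemann-Weierstrass theorem (Theorem 1.4 of [3]), the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Thus $p(1)=0$ forces every $\alpha_j$ to vanish. ∎

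The next lemma is related to the theorem that uniform matrix product unitaries are cellular automata [9]. Here only a bound on Schmidt ranks is given, and we use (6).

**Lemma 5** If arbitrarily large $N$ are $D$-good for $h$, then $h$ is confined with range $r=D^4$.

*Proof:* Fix $z$. For $n\ge0$, let $\mathcal W_n$ be the span of the functionals
$$\phi_{a,u}(v)=\tau(\sigma_z(a)\,u\,v),\qquad v\in\mathcal A_{\ge1},$$
where $a\in\mathcal A_{\le-n}$ and $u\in\mathcal A_{\le0}$. Then $\mathcal W_0\supset\mathcal W_1\supset\cdots\supset\mathbb C\tau$.

First, $\dim\mathcal W_0\le D^4$. To see this, take a long $D$-good ring centered at the origin, and cut it into its nonpositive and positive sites. Write $e^{zH_N}=\sum_pL_p\otimes R_p$ and $e^{-zH_N}=\sum_qL'_q\otimes R'_q$, each with at most $D^2$ terms. Then
$$\tau(e^{zH_N}ae^{-zH_N}uv)=\sum_{p,q}\tau(L_paL'_qu)\,\tau(R_pR'_qv).$$
Any finite matrix of these numbers, with rows indexed by $(a,u)$ and columns by $v$, has rank at most $D^4$. By (6), this bound passes to the limit.

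For $c\in M_d$, put $(S_c\phi)(v)=\phi(c\otimes v)$. Translation invariance gives
$$\mathcal W_{n+1}=\operatorname{span}\{S_c\phi:c\in M_d,\ \phi\in\mathcal W_n\}. \tag{10}$$
Since $S_c\tau=\tau(c)\tau$, the map $S_c$ induces a map $\bar S_c$ on the finite-dimensional space $\mathcal W_0/\mathbb C\tau$.

Let $c_1,\dots,c_n$ range over a fixed basis of $M_d$. If $\sigma_z(a)$ is replaced by $\sigma_z^{[n]}(a)\in\mathcal A_{\le n}$, the functional
$$v\mapsto\phi_{a,u}(c_1\otimes\cdots\otimes c_n\otimes v)$$
becomes a multiple of $\tau$. Apply this, with (6), to finitely many $\phi_{a,u}$ spanning $\mathcal W_0$. We find that the products $\bar S_{c_n}\cdots\bar S_{c_1}$ have uniformly negligible norm.

Fix an inner product on the quotient. The linear map $\Gamma(Y)=\sum_c\bar S_cY\bar S_c^*$, summed over the basis, then has spectral radius zero, so it is nilpotent. The equation $\Gamma^n(1)=0$ says that every product of length $n$ vanishes. Hence $\mathcal W_n=\mathbb C\tau$ for some $n$. By (10), the spaces $\mathcal W_n$ decrease strictly until they become constant, so $\mathcal W_r=\mathbb C\tau$.

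For $a\in\mathcal A_{\le-r}$ we now have $\tau(\sigma_z(a)uv)=\tau(\sigma_z(a)u)\tau(v)$ for all $u$ and $v$. That is, $\sigma_z(a)$ is unchanged by the normalized partial trace over the positive sites. The mirror argument gives the corresponding statement on the left. Translating these two statements proves the lemma. ∎

The last lemma recovers the decomposition (3) from the dynamics. The decomposition is that of Bravyi & Vyalyi [6], and the method is close to the structure theory of cellular automata [17].

**Lemma 6** If $h$ is confined with range $r$, then (d) and (e) of Theorem 1 hold with cells of $r$ sites.

*Proof:* In this proof, subscripts refer to cells. Let $\tilde h$ be $h$ regrouped as an interaction between neighboring cells. The maps $\sigma_{it}$, $t\in\mathbb R$, form a group of $*$-automorphisms of $\mathcal A$, and they enlarge supports by at most one cell on each side.

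Let $\mathcal B_j$ be the algebra generated by all the $\sigma_{it}(\mathcal A_{<j})$. It is invariant under the group, and $\mathcal A_{<j}\subset\mathcal B_j\subset\mathcal A_{\le j}$. Since it contains the matrix units of all cells to the left of $j$, it has the form
$$\mathcal B_j=\mathcal A_{<j}\otimes\mathcal N_j.$$
Here $\mathcal N_j$ is the copy in cell $j$ of a fixed unital $*$-algebra $\mathcal N$.

Let $\mathcal N'$ be the commutant of $\mathcal N$ in one cell. The commutant of $\mathcal B_j$ in $\mathcal A$ is $\mathcal N'_j\otimes\mathcal A_{>j}$, and it is invariant too. Intersecting it with $\mathcal B_{j+1}$, we obtain the invariant algebra
$$\mathcal C_j=\mathcal N'_j\otimes\mathcal N_{j+1}.$$
The algebras $\mathcal C_j$ commute with one another. A derivation of a finite-dimensional $C^*$-algebra is inner, so there is a Hermitian $g^0\in\mathcal N'\otimes\mathcal N$ such that $\delta=[g^0_j,\cdot\,]$ on $\mathcal C_j$.

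On a ring of at least four cells, $H_N-\sum_jg_j^0$ commutes with every $\mathcal C_j$, hence with every $\mathcal N_j$ and $\mathcal N_j'$. It therefore lies in $\bigotimes_j\mathcal Z_j$, where $\mathcal Z=\mathcal N\cap\mathcal N'$. Let $E$ be the trace-preserving conditional expectation of one cell onto $\mathcal Z$. Applying $E$ in every cell gives
$$H_N-\sum_jg_j^0=\sum_j\big((E\otimes E)(\tilde h-g^0)\big)_j.$$
Thus $H_N=\sum_jg_j$, where $g=g^0+(E\otimes E)(\tilde h-g^0)$ belongs to $\mathcal N'\otimes\mathcal N$. This proves (d).

The structure theorem for finite-dimensional $C^*$-algebras gives a decomposition (3) in which $\mathcal N$ acts on the spaces $\mathcal L_s$ and $\mathcal N'$ on the spaces $\mathcal R_s$. Then $g$ is given by Hermitian operators $g_{st}$ on $\mathcal R_s\otimes\mathcal L_t$. Use their eigenbases to define $\mathcal X$ and $\iota$, and let $f(x)$ be the eigenvalue of $x\in\mathcal X$.

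The operator $e^{\beta H_N}$ is diagonal in the basis of closed paths, with entries $\exp(\beta\sum_jf(x_j))$. Let $e^{\psi(\beta)}$ and $e^{K_\beta}$ be the Perron-Frobenius eigenvalue and right eigenvector of the matrix with entries $e^{\beta f(y)}$ for $xy\in\mathcal E$ and $0$ otherwise. As the ring grows, the law of the closed path converges locally to the stationary chain with kernel
$$w_\beta(y|x)=\exp\big(\beta f(y)+K_\beta(y)-K_\beta(x)-\psi(\beta)\big).$$
This has the form (4), and $\omega_{\beta h}=\iota(w_\beta)$. ∎

*Proof of Theorem 1:* Clearly (a) implies (b). Assume (b), and take any $D$ consecutive integers, all at least $3$. By Theorem 3, each of the given $\beta$ satisfies (8) for one of these integers. One integer therefore serves infinitely many $\beta$, and it is $D$-good by Lemma 4. Lemma 5 gives (c).

By Lemma 6, (c) implies (d) and (e). Under (d), $\sigma_z(a)$ is the conjugate of $a$ by the exponential of $z$ times the sum of those $g_j$ that meet the support of $a$. Hence (d) implies (c). Section 2 shows that (e) implies (f), and that (f) implies (a) and (g).

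Finally, let $h$ have algebraic entries and let $\omega_h$ have finite rank $D$. By Theorem 3 and the second case of Lemma 4, all large $N$ are $D$-good. Lemma 5 gives (c). ∎

*Proof of Theorem 2:* If every $h_\theta$ is commutative, then every $\omega_\theta$ is finitely correlated by Theorem 1.

Conversely, choose $D$ such that the rank of $\omega_\theta$ is at most $D$ on a non-null set. Write $H_N(\theta)$ for the ring operator of $h_\theta$. Among any $D$ consecutive integers, all at least $3$, there is an $N$ for which (8) holds on a non-null subset. For this $N$, consider the minors of order $D^2+1$ that test the Schmidt ranks of $e^{H_N(\theta)}$. They are entire in $\theta$ and vanish on a non-null subset of $\mathbb R^m$, so they vanish on $\mathbb C^m$.

If $C=0$, then $zH_N(\theta)=H_N(z\theta)$, so $N$ is $D$-good for every $h_\theta$. If the generators are algebraic, Lemma 4 gives the same conclusion for rational $\theta$, and continuity extends it to all $\theta$. By Lemmas 5 and 6, every $h_\theta$ is commutative, and every $\omega_\theta$ is a quantum Markov chain of order $2D^4$. ∎

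*Remark 1:* Suppose that $h$ is not commutative. Theorem 1 leaves at most finitely many $\beta$ for each finite value of the rank. If $h$ has algebraic entries, every such $\beta\ne0$ is transcendental. We do not know whether a nonzero one ever exists.

Theorem 3 can exclude them in particular models. Let $d=2$, and let $h$ be $J(|01\rangle\langle10|+|10\rangle\langle01|)$ plus any real diagonal matrix, with $J\ne0$ real. This covers the Heisenberg and XXZ chains at every finite nonzero temperature. On the states $|i\rangle$ with a single $1$, at site $i$, the operator $H_N$ is a scalar plus $J$ times the adjacency matrix of the ring. The entries $\langle-i|e^{H_N}|j\rangle$ with $i\ge0$ and $j\ge1$ form a submatrix of the form that defines the Schmidt rank.

If $\omega_h$ had finite rank, removing the scalar and letting $N\to\infty$ would show that the Hankel matrix of Bessel values $I_{i+j}(2J)$ has finite rank. The entire function $\sum_nI_n(2J)z^n$ would then be rational, hence a polynomial. None of its coefficients vanishes, so $\omega_h$ is never finitely correlated.

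*Remark 2:* In Theorem 2, the decomposition (3) may have to depend on $\theta$. Take $d=4$, with four Jordan-Wigner Majorana operators $\gamma^0_j,\dots,\gamma_j^3$ at each site. Put
$$\eta_j=\tfrac12(\gamma^1_{j+1}-\gamma^1_{j-1}+\gamma^2_{j+1}+\gamma^2_{j-1}),\qquad H(\theta)=\sum_ji\gamma^0_j(\theta_1\gamma^1_j+\theta_2\eta_j).$$
The operators $\theta_1\gamma^1_j+\theta_2\eta_j$ anticommute for distinct $j$, so the terms of $H(\theta)$ commute for each $\theta$.

If one system of algebras $\mathcal C_j$ served all $\theta$, then $i[H(1,0),H(0,1)]$ would be confined. This commutator is a nonzero multiple of $\sum_ji\gamma^0_j\gamma^0_{j+1}$, plus quadratic terms in $\gamma^1$ and $\gamma^2$. Its $n$-fold commutator with $\gamma^0_0\gamma^3_0$ contains $\gamma^0_n\gamma^3_0$, so it is not confined.

## 5 Undecidability of Finite Memory

Theorem 1 does not bound the cell length in terms of $h$. The next result shows that no finite test can replace its conditions. Encoding a machine in a translation-invariant interaction is a familiar device (see [10]), and the arrows below follow [14].

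**Theorem 4** There is no algorithm which, given $d$ and an interaction $h$ with nonnegative integer entries, decides whether $\omega_h$ is finitely correlated.

*Proof:* Consider Turing machines in which each instruction either rewrites the scanned letter or moves the head by one site, possibly changing the state. Assume that every configuration has exactly one successor and one predecessor. Kari & Ollinger [14] proved that it is undecidable whether such a machine is *periodic*, meaning that some power of its step map is the identity. If the displacement of the head is bounded over all runs, then all orbits are cycles of bounded length. Hence a machine that is not periodic has runs with arbitrarily large displacement.

Let a basis vector of one site consist of a tape letter and a control symbol. The control symbol is $\triangleright$, $\triangleleft$, or a state $q$, which marks a head. A rewriting instruction acts on one site. A right move acts on two control symbols as $q\,\triangleleft\mapsto\triangleright\,q'$, and a left move as $\triangleright\,q\mapsto q'\,\triangleleft$. Each of these operators vanishes on the basis vectors to which it does not apply. Call these operators and their adjoints *steps*, and let $H_N$ be the sum of all steps at all positions. This defines $h$. By Theorem 1, it suffices to show that $h$ is commutative iff the machine is periodic.

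Call a bond *open* if its control symbols are $\triangleright\triangleright$, $\triangleright q$, $q\triangleleft$ or $\triangleleft\triangleleft$. No step changes the set of open bonds. A maximal segment joined by open bonds contains at most one head. The steps run this head forward and backward for as long as it stays in its segment.

Suppose that the machine has period $p$. Call the set of sites that a head can reach its *territory*. Territories are disjoint intervals of at most $p$ sites, and no step changes them. Let $P_I$ be the diagonal projection onto the configurations in which the interval $I$ is a territory. It is supported on $I$ and its two neighbors, and it commutes with every step. Let $H_I$ be the sum of the steps supported in $I$. For large $N$,
$$H_N=\sum_{|I|\le p}P_IH_I.$$
If $I\ne J$ overlap, then $P_IP_J=0$. If they are disjoint, then $H_I$ and $H_J$ commute. Thus all the terms commute. Grouping them by cells of $p+2$ sites shows that $h$ is commutative.

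Suppose now that the machine is not periodic and that $h$ is commutative. Then $h$ is confined with some range $r$, and by differentiation the same holds for one-site operators on long rings. Choose a run that takes the head from site $0$ to a site $n$ with $|n|>r$. Place it on a long ring with a single head, whose segment contains the whole run. Let $\mathcal K$ be the span of the configurations reachable by steps.

Let $a$ and $b$ be the projections onto a head at $0$ and at $n$. The space $\mathcal K$ is invariant under $a$, $b$ and $H_N$. Since $\sigma_{it}(a)$ commutes with $b$, the restriction of $\sigma_{it}(a)b$ to $\mathcal K$ is a projection. It is continuous in $t$ and vanishes at $t=0$, so it vanishes for all $t$. Hence $aH_N^kb=0$ on $\mathcal K$ for every $k$. But $H_N$ is symmetric with nonnegative entries, and the run gives a positive entry of $aH_N^kb$ for some $k$. This is a contradiction. ∎

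## References

[1] H. Araki, "Gibbs states of a one dimensional quantum lattice," *Commun. Math. Phys.*, Vol. 14, pp. 120-157, 1969.

[2] H. Araki, "On uniqueness of KMS states of one-dimensional quantum lattice systems," *Commun. Math. Phys.*, Vol. 44, pp. 1-7, 1975.

[3] A. Baker, *Transcendental Number Theory*, Cambridge University Press, 1975.

[4] A. Bakshi, S. Choi, and S. Pilatowsky-Cameo, "Entanglement in quantum spin chains is strictly finite at any temperature," arXiv:2602.13386, 2026.

[5] O. Bratteli and D. W. Robinson, *Operator Algebras and Quantum Statistical Mechanics 2*, 2nd ed., Springer, 1997.

[6] S. Bravyi and M. Vyalyi, "Commutative version of the local Hamiltonian problem and common eigenspace problem," *Quantum Inf. Comput.*, Vol. 5, pp. 187-215, 2005.

[7] W. Brown and D. Poulin, "Quantum Markov networks and commuting Hamiltonians," arXiv:1206.0755, 2012.

[8] C.-F. Chen, K. Kato, and F. G. S. L. Brandão, "Matrix product density operators: when do they have a local parent Hamiltonian?" arXiv:2010.14682, 2020.

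[9] J. I. Cirac, D. Pérez-García, N. Schuch, and F. Verstraete, "Matrix product unitaries: structure, symmetries, and topological invariants," *J. Stat. Mech.*, 083105, 2017.

[10] T. S. Cubitt, D. Pérez-García, and M. M. Wolf, "Undecidability of the spectral gap," *Nature*, Vol. 528, pp. 207-211, 2015.

[11] M. Fannes, B. Nachtergaele, and R. F. Werner, "Finitely correlated states on quantum spin chains," *Commun. Math. Phys.*, Vol. 144, pp. 443-490, 1992.

[12] M. B. Hastings, "Solving gapped Hamiltonians locally," *Phys. Rev. B*, Vol. 73, 085115, 2006.

[13] P. Hayden, R. Jozsa, D. Petz, and A. Winter, "Structure of states which satisfy strong subadditivity of quantum entropy with equality," *Commun. Math. Phys.*, Vol. 246, pp. 359-374, 2004.

[14] J. Kari and N. Ollinger, "Periodicity and immortality in reversible computing," *Proc. of MFCS 2008*, LNCS 5162, pp. 419-430, 2008.

[15] T. Kuwahara, Á. M. Alhambra, and A. Anshu, "Improved thermal area law and quasilinear time algorithm for quantum Gibbs states," *Phys. Rev. X*, Vol. 11, 011047, 2021.

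[16] H. Nagaoka, "The exponential family of Markov chains and its information geometry," *Proc. of SITA2005*, 2005. arXiv:1701.06119.

[17] B. Schumacher and R. F. Werner, "Reversible quantum cellular automata," arXiv:quant-ph/0405174, 2004.

[18] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., AMS, 2005.

[19] M. Suzuki, "Transfer-matrix method and Monte Carlo simulation in quantum spin systems," *Phys. Rev. B*, Vol. 31, pp. 2957-2965, 1985.

[20] J. Takeuchi and H. Nagaoka, "On asymptotic exponential family of Markov sources and exponential family of Markov kernels," manuscript, 2017.
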